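# Gaussian concentration bound for observables of arbitrary support and ensemble equivalence on large subsystems in high-temperature quantum spin systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study observables whose terms act on arbitrarily many spins, in high-temperature Gibbs states of short- and long-range-interacting quantum spin systems. We assume $\beta D_H\le 1/34$, where $D_H$ is the largest total norm of the Hamiltonian terms, on-site terms included, that overlap any one term.

Firstly, we prove that every sum $\mathcal F=\sum_a f_a$ of Hermitian terms obeys a Gaussian concentration bound with variance of order $D_{\mathcal F}\sum_a\|f_a\|$. The constants do not depend on the sizes of the supports, the interaction range or the local dimension. This contains the few-body bound of Kuwahara and Saito, with a wider temperature range and a smaller constant. For $\tilde n$ disjoint blocks of any size, we also prove a Hölder inequality with exponent $5/2$. It gives the tail $2e^{-x^2/(5\tilde n)}$ for sums of block observables of norm at most one, which answers a question left open by those authors.

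Secondly, in the same temperature range, we consider an energy shell of at least inverse-polynomial width at the most probable energy. We show that the canonical and micro-canonical states are close in trace norm on most blocks of any partition of the $n$ spins into blocks of size $o(n/\log n)$.

**Keywords:** Long-range interactions, Concentration bound, Non-local observables, Generalized Hölder inequality, Ensemble equivalence

**Highlights** (all for $\beta D_H\le1/34$):

* Gaussian concentration holds with no few-body assumption on the observable or the Hamiltonian.
* Disjoint blocks obey the Chernoff bounds of independent blocks, with the exponent multiplied by $2/5$.
* Ensemble equivalence at the most probable energy holds in trace norm on large subsystems.

## 1. Introduction

Trapped ions, Rydberg arrays and dipolar gases realize spin systems in which each spin interacts with all the others [1]. Such systems generally have no finite correlation length, even at high temperature. Concentration bounds can then take over the role that clustering plays for short-range models, in particular in comparing the canonical and micro-canonical ensembles.

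Kuwahara and Saito [2] considered a Hamiltonian $H$ and an observable $\mathcal F$ made of $k$-body terms, with total norm at most $g$ on each spin. Let $\rho=e^{-\beta H}/Z$, and let $\bar{\mathcal F}$ be the sum of the norms of the terms of $\mathcal F$. Their main theorem states that

$$
\log \mathrm{tr}(e^{\tau\mathcal F}\rho)\le \tau\,\mathrm{tr}(\mathcal F\rho)+\frac{\tau^2\bar{\mathcal F}}{\beta_c-\beta-|\tau|},\qquad \beta+|\tau|<\beta_c=\frac1{8e^3gk}. \tag{1}
$$

Both the threshold and the width deteriorate as the terms of $\mathcal F$ become larger. This matters when two ensembles are compared on a large subsystem, because the best distinguishing measurement acts on the whole subsystem. One is led to observables

$$
\mathcal F=\sum_{i=1}^{\tilde n}f_i,\qquad \|f_i\|\le1, \tag{2}
$$

whose terms act on large disjoint blocks $B_i$. Three problems arise:

i) Does (2) have a Gaussian tail on the scale $\sqrt{\tilde n}$, above a temperature that is independent of the block sizes? This is the first open question of Ref. [2].

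ii) What replaces $gk$ when the terms are large, overlap, and do not commute?

iii) How large can a subsystem of a long-range system be while the two ensembles remain indistinguishable on it?

For few-body observables, concentration has been established in product states [3–5], in Gibbs states of commuting Hamiltonians with decaying correlations [6], and in long-range systems at high temperature by a second cluster expansion [7]. De Palma and Rouzé [8] treated Lipschitz observables in high-temperature states of commuting Hamiltonians. Their variance is proportional to the number $n$ of spins, not to the number $\tilde n$ of blocks. Logarithmic Sobolev inequalities are now known for non-commuting finite-range systems at high temperature [9], but they too measure an observable spin by spin. Under exponential clustering, one has stretched-exponential tails [4, 5, 10] and ensemble equivalence on growing subsystems [10–12], including cubes of $n^{1-\epsilon}$ spins [10]. That assumption excludes generic long-range models. To our knowledge, problem i) has remained open even for non-commuting nearest-neighbour Hamiltonians.

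Our findings, all under the high-temperature condition (4) below, are as follows.

1. Every sum of Hermitian terms is sub-Gaussian. The product $gk$ is replaced by an overlap strength that does not involve the sizes of the supports (Theorem 1(a)).
2. Positive operators on disjoint blocks satisfy a Hölder inequality with exponent $5/2$, whatever the number and sizes of the blocks (Theorem 1(b)). Hence (2) has the tail $2e^{-x^2/(5\tilde n)}$ (Corollary 1).
3. For a shell of at least inverse-polynomial width at the most probable energy, the trace distance between the ensembles, averaged over $\tilde n$ disjoint blocks, is $O(\sqrt{\log n/\tilde n})$ (Theorem 2).

A cluster expansion of $\log\mathrm{tr}(e^{\tau\mathcal F}\rho)$ is not available here, since one term of $\mathcal F$ meets arbitrarily many terms of $H$. We instead write $\rho$ as a mixture of states that factorize over random groups of spins. Mixtures of this kind come from the work on high-temperature separability [13–16]. We use the decomposition of Kiani [15], which rests on Shearer's distribution [17, 18]. Our factors may be entangled, and this keeps the threshold free of the local dimension and of the support sizes.

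Two steps of the proof are new. The first is a Cauchy–Schwarz inequality for any number of blocks in each component of the mixture. It resembles Finner's inequality [19] and its quantum versions [20, 21], but its exponent does not grow with the number of blocks that share a factor. The second step transfers moment generating functions from the components to the mixture. It uses the entropy-decay method of Dai Pra and Posta [22] (see also [23]) and an interpolation in the manner of Gross [24]. For classical spins, a comparable two-level strategy appears in Ref. [25].

Section 2 states the main theorem, and Section 3 applies it to ensemble equivalence and weak eigenstate thermalization. Section 4 lists open problems. Section 5 proves the main theorem from five propositions, which are established in the appendices.

## 2. Setup and Main results

Let $V=\{1,\dots,n\}$ be a set of spins, each with a finite-dimensional Hilbert space. We consider finite sums of non-zero Hermitian terms,

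$$
H=\sum_a h_a,\qquad \mathcal F=\sum_a f_a .
$$

The two decompositions are unrelated. Each term acts on a specified non-empty set $X_a\subseteq V$ of any size. Within one decomposition we write $a\sim b$ if $X_a\cap X_b\ne\emptyset$; in particular $a\sim a$. We define the *overlap strengths* and the total norm by

$$
D_H:=\max_a\sum_{b\sim a}\|h_b\|,\qquad D_{\mathcal F}:=\max_a\sum_{b\sim a}\|f_b\|,\qquad \bar{\mathcal F}:=\sum_a\|f_a\|. \tag{3}
$$

In the setting of (1), both overlap strengths are at most $gk$. This covers power-law interactions with any exponent, with the Kac normalization when they are not summable. For the observable (2), we have $D_{\mathcal F}\le1$ and $\bar{\mathcal F}\le\tilde n$.

We write $\rho=e^{-\beta H}/Z$ with $Z=\mathrm{tr}\,e^{-\beta H}$, and $\langle O\rangle_\beta=\mathrm{tr}(\rho O)$.

**Theorem 1.** *Assume*

$$
0\le\beta\le\frac1{34D_H}. \tag{4}
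$$

*(a) For every $\mathcal F$ as above and every real $\tau$,*

$$
\log\langle e^{\tau\mathcal F}\rangle_\beta\le\tau\langle\mathcal F\rangle_\beta+33\,\tau^2D_{\mathcal F}\bar{\mathcal F}. \tag{5}
$$

*(b) Let $B_1,\dots,B_{\tilde n}\subseteq V$ be pairwise disjoint, and let $A_i\ge0$ act on $B_i$. Then*

$$
\Big\langle\prod_{i=1}^{\tilde n}A_i\Big\rangle_\beta\le\prod_{i=1}^{\tilde n}\big\langle A_i^{5/2}\big\rangle_\beta^{2/5}. \tag{6}
$$

The proof is postponed to Section 5. Let $P_\rho$ denote the distribution of the outcome $x$ when $\mathcal F$ is measured in $\rho$.

**Corollary 1.** *Assume (4), and put $\Theta=33D_{\mathcal F}\bar{\mathcal F}$. If the terms $f_i$ of $\mathcal F$ act on disjoint blocks, one may instead put $\Theta=\frac54\sum_i\|f_i\|^2$. For all real $\tau$ and all $x_0\ge0$,*

$$
\big\langle e^{\tau(\mathcal F-\langle\mathcal F\rangle_\beta)}\big\rangle_\beta\le e^{\Theta\tau^2},\qquad P_\rho\big(|x-\langle\mathcal F\rangle_\beta|\ge x_0\big)\le2e^{-x_0^2/(4\Theta)}. \tag{7}
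$$

*In particular, the observable (2) has the tail $2e^{-x_0^2/(5\tilde n)}$. For disjoint blocks we also have*

$$
P_\rho(x\ge x_0)\le\Big[\inf_{t\ge0}e^{-tx_0}\prod_i\langle e^{tf_i}\rangle_\beta\Big]^{2/5}. \tag{8}
$$

We first compare with (1). For few-body operators, condition (4) holds up to $\beta=1/(34gk)>4.7\beta_c$. The coefficient of $\tau^2\bar{\mathcal F}$ in (5) is at most $33gk$, whereas in (1) it exceeds $160gk$, and $\tau$ is no longer restricted. The main gain is that (4) does not involve $\mathcal F$ and (5) does not involve support sizes. Ref. [7] notes a gap, and a reported repair, in the convergence argument behind (1). Our proof does not use that argument.

The bracket in (8) is the Chernoff bound for independent blocks with the same marginals. Hence the inequalities of Bernstein and Bennett, and the relative-entropy form of Hoeffding's inequality [26], all hold with the exponent multiplied by $2/5$. For commuting functions of independent variables, bounds of the form (5) are due to Janson [27].

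*Proof of Corollary 1.* For disjoint blocks, take $A_i=e^{\tau f_i}$ in (6). This gives

$$
\log\langle e^{\tau\mathcal F}\rangle_\beta\le\frac25\sum_i\log\langle e^{5\tau f_i/2}\rangle_\beta ,
$$

and Markov's inequality yields (8). Hoeffding's lemma, $\log\langle e^{tf}\rangle_\beta\le t\langle f\rangle_\beta+t^2\|f\|^2/2$, gives the first bound in (7) for disjoint blocks. For general $\mathcal F$ that bound is (5). The tail bound follows from Markov's inequality with $\tau=\pm x_0/(2\Theta)$. $\square$

*Remark (role of the overlap strengths).* Neither $D_{\mathcal F}$ nor $D_H$ can be replaced by the one-spin norm $g$. On $n$ qubits let

$$
M=\sum_v\sigma^z_v,\qquad M'=M+\prod_v\sigma_v^x .
$$

Both have one-spin norm at most $2$. On the plane spanned by a basis state with $M=m\ge0$ and its global flip, $M'$ is the matrix $\begin{pmatrix}m&1\\1&-m\end{pmatrix}$. Each of the two basis states has squared overlap at least

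$$
\frac12\Big(1-\frac m{\sqrt{m^2+1}}\Big)\ge\frac1{4(n^2+1)}
$$

with each of the two eigenvectors. Hence $P_\rho(x\le0)\ge1/[4(n^2+1)]$ in both of the following cases.

* Take $H=-M$ and $\mathcal F=M'$. Then $\langle\mathcal F\rangle_\beta=n\tanh\beta$, so no Gaussian bound with variance $O(n)$ holds at any fixed $\beta>0$.
* Take $H=-M'$, $\mathcal F=M$ and $0<\beta\le1$. Convexity of $\log Z$ gives $\beta\langle M'\rangle_\beta\ge\log(Z/2^n)\ge n\log\cosh\beta\ge n\beta^2/3$. Thus $\langle\mathcal F\rangle_\beta\ge n\beta/3-1$, and a Gaussian bound with variance $O(n)$ forces $\beta=O(\sqrt{\log n/n})$.

Moreover, the number $1/34$ in (4) cannot be raised above $2$. The Curie–Weiss Hamiltonian $-n^{-1}\sum_{u<v}\sigma^z_u\sigma_v^z$ has $D_H<2$ and orders for $\beta>1$ [28].

## 3. Concentration bound and Equivalence of the ensembles on large subsystems

Let $\beta>0$. Fix an orthonormal eigenbasis $\{|E\rangle\}$ of $H$, and let $\mathcal N_{U,\Delta}$ count its vectors with $E\in(U-\Delta,U]$. The micro-canonical state is

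$$
\sigma:=\frac1{\mathcal N_{U,\Delta}}\sum_{E\in(U-\Delta,U]}|E\rangle\langle E|.
$$

As in Refs. [2, 12], we place the shell at the most probable energy in the following sense:

$$
\delta:=\min(\Delta,1/\beta),\qquad U:=j^*\delta,\qquad j^*\in\operatorname*{argmax}_{j\in\mathbb Z}\ e^{-\beta j\delta}\mathcal N_{j\delta,\delta}. \tag{9}
$$

We put $C_\delta:=2e(1+\|H\|/\delta)$. A subscript $B$ on a state denotes its reduction to $B$.

**Theorem 2.** *Assume (4) with $\beta>0$, and choose the shell by (9). For every $\mathcal F$, with $\Theta$ as in Corollary 1,*

$$
|\mathrm{tr}(\sigma\mathcal F)-\langle\mathcal F\rangle_\beta|\le2\sqrt{\Theta\log C_\delta}. \tag{10}
$$

*For any pairwise disjoint blocks $B_1,\dots,B_{\tilde n}$,*

$$
\sum_{i=1}^{\tilde n}\|\sigma_{B_i}-\rho_{B_i}\|_1^2\le5\log C_\delta. \tag{11}
$$

The terms acting on one spin all overlap, so $\|H\|\le nD_H$. Therefore $\log C_\delta=O(\log n)$ whenever $\Delta/D_H\ge1/\mathrm{poly}(n)$. By (11), the average trace distance is then $O(\sqrt{\log n/\tilde n})$. It tends to zero for every partition into blocks of $o(n/\log n)$ spins, whatever their shapes. If symmetries of $H$, such as translations, carry any block to any other, the bound holds for each block separately.

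### 3.1. Weak eigenstate thermalization

**Corollary 2.** *Under the assumptions of Theorem 2, the fraction of eigenstates in the shell with $|\langle E|\mathcal F|E\rangle-\langle\mathcal F\rangle_\beta|\ge x_0$ is at most $2C_\delta e^{-x_0^2/(4\Theta)}$.*

For the observable (2), the eigenstate expectation of $\mathcal F/\tilde n$ is thus within $\epsilon$ of its thermal value, except on a fraction $2C_\delta e^{-\epsilon^2\tilde n/5}$ of the shell.

### 3.2. Proof of Theorem 2 and Corollary 2

We use the comparison of the two ensembles from Refs. [2, 12]. At most $2+2\|H\|/\delta$ of the windows $((j-1)\delta,j\delta]$ meet the spectrum. By (9), each contributes at most $e^{\beta\delta}e^{-\beta U}\mathcal N_{U,\delta}$ to $Z$. Hence $Z\le C_\delta e^{-\beta U}\mathcal N_{U,\Delta}$, which implies $\sigma\le C_\delta\rho$.

Let $\mathcal F_0=\mathcal F-\langle\mathcal F\rangle_\beta$. Jensen's inequality and (7) give

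$$
e^{\tau\,\mathrm{tr}(\sigma\mathcal F_0)}\le\frac1{\mathcal N_{U,\Delta}}\sum_{E\in(U-\Delta,U]}e^{\tau\langle E|\mathcal F_0|E\rangle}\le\mathrm{tr}(\sigma e^{\tau\mathcal F_0})\le C_\delta e^{\Theta\tau^2}.
$$

Optimizing over $\tau$ proves (10). Markov's inequality applied to the second expression proves Corollary 2.

For (11), let $\epsilon_i=\|\sigma_{B_i}-\rho_{B_i}\|_1$ and $f_i=\epsilon_i\,\mathrm{sgn}(\sigma_{B_i}-\rho_{B_i})$, omitting blocks with $\epsilon_i=0$. The left side of (10) is then $\sum_i\epsilon_i^2$, and $\Theta=\frac54\sum_i\epsilon_i^2$. Squaring (10) gives (11). $\square$

## 4. Summary and future perspectives

Under the condition $\beta D_H\le1/34$, we have removed the few-body assumption from the Gaussian concentration bound. Disjoint blocks of any size obey the Chernoff bounds of independent systems up to a factor $2/5$ in the exponent. This gives ensemble equivalence in trace norm on large subsystems, with no assumption on the decay of correlations.

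Three questions remain. First, we have not optimized the constants, and we do not know whether the exponent in (6) can tend to $1$ as $\beta D_H\to0$, uniformly in the local dimension.

Second, for $k$-body Hamiltonians we obtain $k$-independent constants for $\beta g\le1/(34k)$. The remark in Section 2 excludes such constants beyond order $\sqrt{\log k/k}$. The range in between is open. For Pauli Hamiltonians, analyticity is known to persist to lower temperatures than separability [14].

Third, on-site fields count towards $D_H$. Our proof needs factors close to the maximally mixed state, so it does not cover arbitrarily strong fields.

## 5. Proof of Theorem 1

We write $\langle O\rangle_0=\mathrm{tr}\,O/\mathrm{tr}\,\hat1$ for the normalized trace. A state has *density* $R$ if its expectation is $O\mapsto\langle RO\rangle_0$.

### 5.1. Cluster notation

Fix a finite family of non-empty sets $X_a\subseteq V$. We will use the supports of $H$, and in Appendix C those of $\mathcal F$.

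A *polymer* $\gamma$ is a non-empty set of indices that is connected under $\sim$. It has cardinality $|\gamma|$ and support $V_\gamma=\bigcup_{a\in\gamma}X_a$. A *family* $J$ is a possibly empty set of polymers with pairwise disjoint supports, and $V_J$ is the union of these supports. A *cluster* $\Xi$ is a non-empty multiset of polymers, with multiplicities $n_\gamma(\Xi)$ and total support $V_\Xi$.

Given positive numbers $y_a$, we set

$$
p_\gamma=\prod_{a\in\gamma}y_a,\qquad p_\Xi=\prod_\gamma p_\gamma^{n_\gamma(\Xi)},\qquad Q(\Lambda)=\sum_{J:V_J\subseteq\Lambda}\ \prod_{\gamma\in J}(-p_\gamma)\quad(\Lambda\subseteq V).
$$

The next two lemmas are standard.

**Lemma 1.** *If $T>0$ and $\sum_{b\sim a}y_b\le Te^{-T}$ for all $a$, then $\sum_{\gamma\ni a}p_\gamma\le y_ae^T$ for all $a$.*

*Proof.* We restrict the sum to $|\gamma|\le m$ and use induction on $m$. The case $m=1$ is clear. Removing $a$ from $\gamma$ leaves distinct polymers of size less than $m$, each containing some $b\sim a$. So the sum is at most $y_a\exp(\sum_{b\sim a}y_be^T)\le y_ae^T$. $\square$

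**Lemma 2.** *Assume $\sum_{b\sim a}y_b\le1/(2e)$ for all $a$. Then $Q(\Lambda)>0$ for all $\Lambda$. There are coefficients $\phi(\Xi)\ge0$, independent of $\Lambda$ and of the weights, such that*

$$
-\log Q(\Lambda)=\sum_{\Xi:V_\Xi\subseteq\Lambda}\phi(\Xi)p_\Xi,\qquad \sum_{\Xi:V_\Xi\cap V_\gamma\neq\emptyset}\phi(\Xi)p_\Xi\le\frac{|\gamma|}2 . \tag{12}
$$

*Proof.* We use the Kotecký–Preiss theorem [29] (see also [30, Chapter 5]). It assumes numbers $\alpha(\gamma)>0$ such that

$$
\sum_{\eta:V_\eta\cap V_\gamma\ne\emptyset}p_\eta e^{\alpha(\eta)}\le\alpha(\gamma)\quad\text{for every polymer }\gamma .
$$

It concludes that the Taylor series of $\log Q(\Lambda)$ in the variables $p_\eta$ converges absolutely and exponentiates to $Q(\Lambda)$. It also bounds by $\alpha(\gamma)$ the sum of the absolute values of the terms whose support meets $V_\gamma$. The coefficients of this series are non-positive, by the alternating-sign property of the Ursell coefficients [18, Section 2].

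Lemma 1, applied to the weights $e^{1/2}y_a$ with $T=1/2$, gives

$$
\sum_{\eta:V_\eta\cap V_\gamma\ne\emptyset}p_\eta e^{|\eta|/2}\le\sum_{a\in\gamma}\sum_{b\sim a}e\,y_b\le\frac{|\gamma|}2 .
$$

So the theorem applies with $\alpha(\gamma)=|\gamma|/2$. $\square$

Under the assumption of Lemma 2, Shearer's distribution is

$$
\nu(J):=Q(V\setminus V_J)\prod_{\gamma\in J}p_\gamma>0 .
$$

For numbers $O_\gamma$, or operators $O_\gamma$ acting on $V_\gamma$, it satisfies

$$
\sum_J\prod_{\gamma\in J}O_\gamma=\sum_J\nu(J)\prod_{\gamma\in J}\Big(1+\frac{O_\gamma}{p_\gamma}\Big). \tag{13}
$$

To see this, write $O_\gamma=(p_\gamma+O_\gamma)-p_\gamma$ on the left and expand, as in Ref. [15].

### 5.2. Cluster expansion

Let $K_a$ be Hermitian operators acting on $X_a$. For a set $I$ of indices, define

$$
W_I=\sum_{I'\subseteq I}(-1)^{|I\setminus I'|}\exp\Big(\sum_{a\in I'}K_a\Big).
$$

This operator is Hermitian and factorizes over the connected components of $I$. Its Taylor series keeps exactly the words in which every index of $I$ occurs. Together with Möbius inversion, these facts give

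$$
\exp\Big(\sum_aK_a\Big)=\sum_J\prod_{\gamma\in J}W_\gamma,\qquad \|W_\gamma\|\le\prod_{a\in\gamma}\big(e^{\|K_a\|}-1\big). \tag{14}
$$

We apply this with $K_a=-\beta h_a$ and

$$
y_a=\frac{3\|h_a\|}{25D_H}.
$$

Lemma 2 applies because $3/25<1/(2e)$. By (4) and convexity,

$$
e^{\beta\|h_a\|}-1\le(e^{1/34}-1)\frac{\|h_a\|}{D_H}\le\frac{y_a}4 .
$$

So $w_\gamma:=W_\gamma/p_\gamma$ satisfies $\|w_\gamma\|\le4^{-|\gamma|}$. We define

$$
z_\gamma=\langle1+w_\gamma\rangle_0\in\big[\tfrac34,\tfrac54\big],\qquad \omega_\gamma=\frac{1+w_\gamma}{z_\gamma}>0 .
$$

Let $\rho_J$ be the state with density $\prod_{\gamma\in J}\omega_\gamma$, and write $\langle\cdot\rangle_J$ for its expectation. It is a product state over the *cells* of $J$, namely the sets $V_\gamma$ for $\gamma\in J$ and the single spins outside $V_J$. Equations (13) and (14) give

$$
\rho=\sum_J\mu(J)\rho_J,\qquad \mu(J)=\frac{\nu(J)\prod_{\gamma\in J}z_\gamma}{\langle e^{-\beta H}\rangle_0}>0. \tag{15}
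$$

Taking the trace shows that $\mu$ is a probability distribution. We write $\mathbb E$ for its expectation.

We denote the addition and removal of a polymer by $J+\gamma$ and $J-\gamma$. Put $c_\gamma(J)=\mu(J+\gamma)/\mu(J)$ if $V_\gamma\cap V_J=\emptyset$, and $c_\gamma(J)=0$ otherwise. The first proposition says that polymers repel each other weakly (see Appendix A for the proof).

**Proposition 1.** *If $c_\gamma(J)>0$, then $c_\eta(J+\gamma)\le c_\eta(J)$ for all $\eta$, and*

$$
\sum_\eta|\eta|\,\big[c_\eta(J)-c_\eta(J+\gamma)\big]\le\frac59|\gamma|. \tag{16}
$$

*For every family $J$ and every spin $v$, we also have $\sum_{\eta:v\in V_\eta}c_\eta(J)\le5/9$.*

### 5.3. Bounds for one component of the mixture

The blocks are not independent in $\rho_J$. A block may meet arbitrarily many cells, and a cell may meet arbitrarily many blocks. Nevertheless, the following inequality holds (see Appendix B for the proof).

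**Proposition 2.** *For every family $J$ and all operators $A_i$ acting on pairwise disjoint blocks,*

$$
\Big|\Big\langle\prod_iA_i\Big\rangle_J\Big|\le\prod_i\langle A_i^\dagger A_i\rangle_J^{1/2}. \tag{17}
$$

A second use of (13), now for the observable, passes from disjoint to overlapping terms (see Appendix C for the proof).

**Proposition 3.** *For every family $J$, every $\mathcal F$ and every real $\tau$,*

$$
\log\langle e^{\tau\mathcal F}\rangle_J\le\tau\langle\mathcal F\rangle_J+26\,\tau^2D_{\mathcal F}\bar{\mathcal F}. \tag{18}
$$

### 5.4. Summation over the mixture

For functions $u$ and $\xi>0$ on families, define $\mathrm{Ent}(\xi)=\mathbb E[\xi\log\xi]-\mathbb E\xi\log\mathbb E\xi$ and

$$
|\nabla u|^2(J)=\sum_\gamma|\gamma|\,c_\gamma(J)[u(J+\gamma)-u(J)]^2+\sum_{\gamma\in J}|\gamma|\,[u(J-\gamma)-u(J)]^2 .
$$

Terms with $c_\gamma(J)=0$ are omitted here and below. The distribution $\mu$ obeys a modified logarithmic Sobolev inequality (see Appendix D for the proof).

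**Proposition 4.** *For every real function $u$, we have $\mathrm{Ent}(e^u)\le\frac98\,\mathbb E\big[e^u|\nabla u|^2\big]$.*

The gradient of a quantum expectation is controlled by an entropy, with no locality assumption on the operator (see Appendix E for the proof).

**Proposition 5.** *Let $O>0$ be any operator on the whole system, and let $u(J)=\log\langle O\rangle_J$. For every $J$,*

$$
|\nabla u|^2(J)\le\frac29S_J(O),\qquad S_J(O):=\frac{\langle O\log O\rangle_J}{\langle O\rangle_J}-\log\langle O\rangle_J .
$$

We now combine these two propositions. Let $G$ be any Hermitian operator, and set $u_q(J)=q^{-1}\log\langle e^{qG}\rangle_J$. Then $\partial_qu_q=q^{-2}S_J(e^{qG})$, so Proposition 5 gives

$$
|\nabla u_q|^2\le\frac29\,\partial_qu_q .
$$

For $0<\lambda\le1$, put

$$
q=\frac{5-\lambda}4,\qquad \xi=e^{\lambda u_q},\qquad \Psi(\lambda)=\frac1\lambda\log\mathbb E\xi .
$$

Proposition 4 gives $\mathrm{Ent}(\xi)\le\frac{\lambda^2}4\mathbb E[\xi\,\partial_qu_q]$. Therefore

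$$
\Psi'(\lambda)=\frac{\mathrm{Ent}(\xi)}{\lambda^2\,\mathbb E\xi}-\frac{\mathbb E[\xi\,\partial_qu_q]}{4\,\mathbb E\xi}\le0 .
$$

By (15), $\Psi(1)=\log\langle e^G\rangle_\beta$. As $\lambda\to0$, $\Psi(\lambda)$ tends to $\mathbb Eu_{5/4}$. We conclude that

$$
\log\langle e^G\rangle_\beta\le\frac45\,\mathbb E\log\langle e^{5G/4}\rangle_J\qquad\text{for every Hermitian }G. \tag{19}
$$

For part (a), take $G=\tau\mathcal F$ and apply (18) with $5\tau/4$ in place of $\tau$. Since $\mathbb E\langle\mathcal F\rangle_J=\langle\mathcal F\rangle_\beta$ and $26\cdot\frac54<33$, we obtain (5).

For part (b), we may assume $A_i>0$ by continuity. Take $G=\sum_i\log A_i$. Inequalities (19) and (17), followed by Jensen's inequality, give

$$
\log\Big\langle\prod_iA_i\Big\rangle_\beta\le\frac25\sum_i\mathbb E\log\langle A_i^{5/2}\rangle_J\le\frac25\sum_i\log\langle A_i^{5/2}\rangle_\beta .
$$

This is (6), and Theorem 1 is proved. $\square$

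## Appendix A. Proof of Proposition 1

Let $\|\Xi\|=\sum_\eta|\eta|\,n_\eta(\Xi)$. Since $\frac32\cdot\frac3{25}=0.18<\frac1{2e}$, Lemma 2 also applies to the weights $\frac32y_a$. Every positive integer $m$ satisfies $m\le\frac89(\frac32)^m$. Hence

$$
\sum_{\Xi:V_\Xi\cap V_\gamma\ne\emptyset}\|\Xi\|\,\phi(\Xi)p_\Xi\le\frac49|\gamma|. \tag{A.1}
$$

Convergence at the larger weights also allows us to differentiate the series in (12) term by term. For $V_\eta\subseteq\Lambda$ we have $\partial Q(\Lambda)/\partial p_\eta=-Q(\Lambda\setminus V_\eta)$. With $\Lambda=V\setminus V_J$, Eq. (15) thus gives

$$
c_\eta(J)=z_\eta p_\eta\frac{Q(\Lambda\setminus V_\eta)}{Q(\Lambda)}=z_\eta\sum_{\Xi:V_\Xi\cap V_J=\emptyset}n_\eta(\Xi)\phi(\Xi)p_\Xi .
$$

The last expression also equals $c_\eta(J)$ when $V_\eta$ meets $V_J$, because both vanish.

All terms of the sum are non-negative, and passing from $J$ to $J+\gamma$ deletes exactly those whose support meets $V_\gamma$. This proves the monotonicity. With $z_\eta\le5/4$ and (A.1), it also proves (16).

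If a spin $v$ lies in no $X_a$, the last sum in the proposition is empty. Otherwise choose $a$ with $v\in X_a$, and apply (A.1) to $\gamma=\{a\}$. $\square$

## Appendix B. Proof of Proposition 2

We may assume that the blocks $B_i$ cover $V$, by adding one block that carries the identity. On each cell $Y$, the state has density $\omega=(1+w)/z$ with $\|w\|\le1/4$ and $z\ge3/4$. For a spin outside $V_J$ we have $w=0$.

*Step 1: one cell.* Let $\omega_i$ be the density of the marginal on $Y\cap B_i$, and put $\pi=\prod_i\omega_i$. Let $\mathcal K_i$ be the space of operators on $Y\cap B_i$ with the inner product $\langle\omega_iA^\dagger A'\rangle_0$. If the intersection is empty, then $\mathcal K_i=\mathbb C$. The tensor product $\bigotimes_i\mathcal K_i$ is the space of operators on $Y$ with the inner product $\langle\pi A^\dagger A'\rangle_0$.

Decompose $\mathcal K_i=\mathbb C\hat1\oplus\mathcal K_i^\circ$ orthogonally. For a set $I$ of block indices, the *sector* $I$ is the tensor product with factor $\mathcal K_i^\circ$ for $i\in I$ and $\mathbb C\hat 1$ otherwise. Let $r_Y(I)$ be the norm of the functional $A\mapsto\langle\omega A\rangle_0$ on this sector. Then $r_Y(\emptyset)=1$ and $r_Y(\{i\})=0$. We claim that

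$$
\chi^2:=\sum_{|I|\ge2}r_Y(I)^2\le\frac12. \tag{B.1}
$$

Put

$$
\varepsilon_i=\langle\omega_i^{-1}\rangle_0-1=\langle(\omega_i-1)^2\omega_i^{-1}\rangle_0,\qquad \varepsilon=\sum_i\varepsilon_i .
$$

The operators $\omega_i-1$ are projections of $\omega-1$ onto mutually orthogonal subspaces for the trace inner product. Also $\omega_i\ge3/(4z)$. Therefore

$$
\varepsilon\le\frac{4z}3\langle(\omega-1)^2\rangle_0\le\frac{4z}3\cdot\frac1{16z^2}\le\frac19 .
$$

For Hermitian $R$, write $\langle RA\rangle_0=\langle\pi^{-1/2}R\cdot A\pi^{1/2}\rangle_0$. This shows that the functional $A\mapsto\langle RA\rangle_0$ has squared norm $\langle\pi^{-1}R^2\rangle_0$ on $\bigotimes_i\mathcal K_i$. We use it twice.

* For $R=w$, the squared norm is at most $\frac1{16}\prod_i(1+\varepsilon_i)\le e^\varepsilon/16$.
* For $R=\hat 1$, the functional is a tensor product. Its $i$th factor has squared norm $1+\varepsilon_i$ and takes the value $1$ on $\hat1$. Its squared norm on the sector $I$ is thus $\prod_{i\in I}\varepsilon_i$, and the sum over $|I|\ge2$ is at most $e^\varepsilon-1-\varepsilon$.

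The triangle inequality now gives

$$
\chi\le\frac43\Big[\big(e^{1/9}-\tfrac{10}9\big)^{1/2}+\tfrac14e^{1/18}\Big]<0.46,
$$

which proves (B.1).

*Step 2: a scalar inequality.* We show that, for all $s_i,t_i\ge0$,

$$
\sum_Ir_Y(I)\prod_{i\in I}t_i\prod_{i\notin I}s_i\le\prod_i(s_i^2+t_i^2)^{1/2}. \tag{B.2}
$$

By homogeneity we may take $s_i^2+t_i^2=1$. Put $P_0=\prod_is_i^2$ and $P_1=\sum_it_i^2\prod_{j\ne i}s_j^2$. By the Cauchy–Schwarz inequality, the left side of (B.2) is at most

$$
\sqrt{P_0}+\chi\sqrt{1-P_0-P_1}.
$$

This is at most $1$ if $P_0=0$. Otherwise write $\sqrt{P_0}=1-y$ with $0\le y<1$. Then

$$
P_1=P_0\sum_i(s_i^{-2}-1)\ge-P_0\log P_0\ge P_0(2y+y^2).
$$

Hence $P_0+P_1\ge(1-y^2)^2\ge1-2y^2$. By (B.1), the left side of (B.2) is at most $1-y+\sqrt2\,\chi y\le1$.

*Step 3: all cells.* Write $\mathcal K_{i,Y}$ for the space $\mathcal K_i$ of the cell $Y$. The operators on $B_i$, with the inner product $\langle A^\dagger A'\rangle_J$, form the Hilbert space $\bigotimes_Y\mathcal K_{i,Y}$. For a set $T$ of cells, let $\alpha_i(T)$ be the norm of the component of $A_i$ with factor $\mathcal K_{i,Y}^\circ$ for $Y\in T$ and $\mathbb C\hat1$ otherwise. Then $\sum_T\alpha_i(T)^2=\langle A_i^\dagger A_i\rangle_J$.

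The functional $\langle\cdot\rangle_J$ is the tensor product of the functionals of the cells. Norms of functionals multiply under Hilbert tensor products, so

$$
\Big|\Big\langle\prod_iA_i\Big\rangle_J\Big|\le\sum_{T_1,T_2,\dots}\ \prod_Yr_Y(\{i:Y\in T_i\})\prod_i\alpha_i(T_i).
$$

Choose one cell $Y$, fix all the sets $T_i\setminus\{Y\}$, and sum over which of the $T_i$ contain $Y$. By (B.2), we obtain an upper bound by deleting the factor $r_Y$ and replacing $\alpha_i(T)$ by $[\alpha_i(T)^2+\alpha_i(T\cup\{Y\})^2]^{1/2}$ for $T\not\ni Y$. After all cells have been treated, we are left with $\prod_i[\sum_T\alpha_i(T)^2]^{1/2}$. This proves (17). $\square$

## Appendix C. Proof of Proposition 3

Fix the component $\rho_J$ and abbreviate its expectation by $\langle\cdot\rangle$. In this appendix, polymers and families $L$ are built from the supports of $\mathcal F$. Put

$$
K_a=\tau(f_a-\langle f_a\rangle),\qquad \kappa_a=2|\tau|\,\|f_a\|\ge\|K_a\|,\qquad s=13|\tau|D_{\mathcal F}.
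$$

If $s\ge1$, then $\|\sum_aK_a\|\le2|\tau|\bar{\mathcal F}\le26\tau^2D_{\mathcal F}\bar{\mathcal F}$, and (18) follows.

Now let $s<1$, and choose $y_a=\|f_a\|/(6D_{\mathcal F})$. Lemma 2 applies because $1/6<1/(2e)$. Since $\kappa_a\le2/13$, we have

$$
e^{\kappa_a}-1\le\frac{13}{12}\kappa_a=sy_a .
$$

Hence $\|W_\gamma\|\le s^{|\gamma|}p_\gamma$ by (14). Define $t_\gamma=|\langle W_\gamma\rangle|+\|W_\gamma\|^2/(2p_\gamma)$. We use (14), (13) and (17), then $\sqrt{1+x}\le1+x/2$, and then (13) again:

$$
\begin{aligned}
\big\langle e^{\sum_aK_a}\big\rangle&\le\sum_L\nu(L)\prod_{\gamma\in L}\big\langle(1+W_\gamma/p_\gamma)^2\big\rangle^{1/2}\\
&\le\sum_L\nu(L)\prod_{\gamma\in L}(1+t_\gamma/p_\gamma)=\sum_L\prod_{\gamma\in L}t_\gamma\le\exp\Big(\sum_\gamma t_\gamma\Big).
\end{aligned}
$$

For $\gamma=\{a\}$, the identity $\langle K_a\rangle=0$ and the bound $y_a\le1/6$ give

$$
|\langle W_\gamma\rangle|\le e^{\kappa_a}-1-\kappa_a\le\tfrac12(e^{\kappa_a}-1)^2\le\tfrac1{12}s^2y_a .
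$$

Thus $t_{\{a\}}\le\frac7{12}s^2y_a$. For $|\gamma|\ge2$ we have $t_\gamma\le\frac32s^2p_\gamma$. Since $\frac16\le\frac14e^{-1/4}$, Lemma 1 with $T=1/4$ gives

$$
\sum_{|\gamma|\ge2}p_\gamma\le\frac12(e^{1/4}-1)\sum_ay_a .
$$

Altogether,

$$
\sum_\gamma t_\gamma\le\Big[\frac7{12}+\frac34(e^{1/4}-1)\Big]\frac{s^2\bar{\mathcal F}}{6D_{\mathcal F}}\le\frac45\cdot\frac{169}6\,\tau^2D_{\mathcal F}\bar{\mathcal F}\le26\,\tau^2D_{\mathcal F}\bar{\mathcal F}.\qquad\square
$$

## Appendix D. Proof of Proposition 4

We adapt the argument of Refs. [22, 23], letting each polymer move at a speed equal to its cardinality. Consider the Markov chain that adds $\gamma$ at rate $|\gamma|c_\gamma(J)$ and removes $\gamma\in J$ at rate $|\gamma|$. It is irreducible and reversible with respect to $\mu$. Let $\xi_t$ be the evolution of a positive function under its semigroup.

Define the jointly convex function $\Phi(a,b)=(a-b)(\log a-\log b)$. Call a pair $(J,\gamma)$ with $c_\gamma(J)>0$ an *edge*, and give it the weight $|\gamma|\mu(J+\gamma)$. Then

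$$
-\frac d{dt}\mathrm{Ent}(\xi_t)=\mathcal I(t):=\sum_{(J,\gamma)}|\gamma|\,\mu(J+\gamma)\,\Phi\big(\xi_t(J),\xi_t(J+\gamma)\big).
$$

We show that $\mathcal I'\le-\frac49\mathcal I$. For a given $J$ and $t$, write $x_\gamma=\xi_t(J+\gamma)/\xi_t(J)$. On the edge $(J,\gamma)$, the two partial derivatives of $\Phi$ are

$$
1-x_\gamma-\log x_\gamma\qquad\text{and}\qquad\log x_\gamma+1-1/x_\gamma .
$$

We also put $\psi(x)=(x-1)(\log x+1-1/x)$, and note that $\psi(x)\ge(x-1)\log x\ge0$. The derivative $\mathcal I'$ is a sum over the moves of the two endpoints of each edge. We sort these moves into three types.

*Common moves.* Both endpoints lose $\eta\in J$ at rate $|\eta|$, or both gain $\eta$ at rate $|\eta|c_\eta(J+\gamma)$. By convexity, such a move contributes at most the weighted rate times the change of $\Phi$ between the old and new edges. The weighted rates between $(J,\gamma)$ and $(J+\eta,\gamma)$ equal $|\gamma||\eta|\mu(J+\gamma+\eta)$ in both directions. The changes therefore cancel, and the total contribution is at most zero.

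*Removal of $\gamma$ from $J+\gamma$.* These moves contribute exactly $-\mathcal A$, where

$$
\mathcal A:=\sum_J\mu(J)\xi_t(J)\sum_\gamma|\gamma|^2c_\gamma(J)\psi(x_\gamma)\ge\mathcal I .
$$

*Addition of $\eta$ to $J$ alone.* The rate is $|\eta|[c_\eta(J)-c_\eta(J+\gamma)]$, and the case $\eta=\gamma$ is included. These moves contribute

$$
\sum_J\mu(J)\xi_t(J)\sum_{\gamma,\eta}M_{\gamma\eta}\,(1-x_\gamma-\log x_\gamma)(x_\eta-1),
$$

where $\gamma$ and $\eta$ run over the polymers that can be added to $J$, and

$$
M_{\gamma\eta}=|\gamma||\eta|\,c_\gamma(J)\big[c_\eta(J)-c_\eta(J+\gamma)\big].
$$

The entries of $M$ are non-negative by Proposition 1. The matrix is symmetric, because $c_\gamma(J)c_\eta(J+\gamma)$ equals $\mu(J+\gamma+\eta)/\mu(J)$ for disjoint supports and is zero otherwise. For $x,y>0$, direct expansion gives

$$
\begin{aligned}
&\psi(x)+\psi(y)-(1-x-\log x)(y-1)-(1-y-\log y)(x-1)\\
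&\qquad=(x+y)\Big(\log(xy)+\frac1{xy}-1\Big)+2\big(xy-1-\log(xy)\big)\ge0 .
\end{aligned}
$$

After symmetrization, the inner sum is therefore at most $\sum_{\gamma,\eta}M_{\gamma\eta}\psi(x_\gamma)$. By (16), the moves of this type contribute at most $\frac59\mathcal A$.

Adding the three contributions gives $\mathcal I'\le-\frac49\mathcal A\le-\frac49\mathcal I$. Since $\mathrm{Ent}(\xi_t)\to0$, integration yields $\mathrm{Ent}(\xi_0)\le\frac94\mathcal I(0)$.

Finally, take $\xi_0=e^u$. The inequality $\Phi(e^a,e^b)\le\frac12(e^a+e^b)(a-b)^2$ gives $\mathcal I(0)\le\frac12\mathbb E[e^u|\nabla u|^2]$. $\square$

## Appendix E. Proof of Proposition 5

Fix $J$ and rescale $O$ so that $\langle O\rangle_J=1$. This changes neither side of the claim. We write $S(\cdot\|\cdot)$ for the quantum relative entropy.

*Step 1: a tilted state.* Let $\tilde O=\sum_\Pi\Pi O\Pi$, where $\Pi$ runs over the spectral projections of $\rho_J$. Then $\tilde\rho=\rho_J\tilde O$ is a state, and

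$$
\mathrm{tr}(\tilde\rho R)=\mathrm{tr}(R\rho_JO)\qquad\text{whenever }[R,\rho_J]=0. \tag{E.1}
$$

In a common eigenbasis $\{|j\rangle\}$ of $\rho_J$ and $\tilde O$, the eigenvalues of $\tilde O$ are $\langle j|O|j\rangle$. Convexity of $x\log x$ therefore gives

$$
S(\tilde\rho\|\rho_J)=\langle\tilde O\log\tilde O\rangle_J\le\langle O\log O\rangle_J=S_J(O). \tag{E.2}
$$

For $X\subseteq V$, let $s(X)$ be the relative entropy between the reductions of $\tilde\rho$ and $\rho_J$ to $X$.

*Step 2: one move.* Let $J'=J\pm\gamma$ be a family. Then $\rho_{J'}=R\rho_J$ with $R=\omega_\gamma^{\pm1}$. The operator $R$ commutes with $\rho_J$. Indeed, for an addition it acts on spins where $\rho_J$ is maximally mixed, and for a removal it is the inverse of one tensor factor. By (E.1),

$$
e^{u(J')}=\mathrm{tr}(\tilde\rho R),\qquad e^{u(J)}=1=\mathrm{tr}(\rho_JR).
$$

Both numbers lie between the extreme eigenvalues $R_-$ and $R_+$ of $R$. With $\theta=4^{-|\gamma|}$, we have $R_+/R_-\le(1+\theta)/(1-\theta)$. Since $R$ acts on $V_\gamma$, Pinsker's inequality gives

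$$
|u(J')-u(J)|\le\frac{R_+-R_-}{2R_-}\,\big\|(\tilde\rho-\rho_J)_{V_\gamma}\big\|_1\le\frac{\sqrt{2s(V_\gamma)}}{4^{|\gamma|}-1}.
$$

As $m/(4^m-1)^2\le1/9$ for every integer $m\ge1$, we obtain

$$
|\nabla u|^2(J)\le\frac29\Big[\sum_\gamma c_\gamma(J)\,s(V_\gamma)+\sum_{\gamma\in J}s(V_\gamma)\Big]. \tag{E.3}
$$

*Step 3: summing the entropies.* This is the quantum form of Shearer's entropy inequality (compare [31]). Since $\rho_J$ is a product over cells, strong subadditivity [32] says that

$$
s(X\cup X')+s(X\cap X')\ge s(X)+s(X')
$$

whenever $X$ and $X'$ are unions of cells. Enumerate the cells as $Y_1,Y_2,\dots$, and put

$$
d_j=s(Y_1\cup\dots\cup Y_j)-s(Y_1\cup\dots\cup Y_{j-1}).
$$

Monotonicity of the relative entropy gives $d_j\ge0$. Adding the cells of a union $X$ one at a time, in this order, gives $s(X)\le\sum_{j:Y_j\subseteq X}d_j$.

Every set $V_\gamma$ in (E.3) is a union of cells. A cell $V_\gamma$ with $\gamma\in J$ occurs there with total weight $1$. By Proposition 1, a spin outside $V_J$ occurs with total weight at most $5/9$. The bracket in (E.3) is therefore at most $\sum_jd_j=S(\tilde\rho\|\rho_J)$, and (E.2) finishes the proof. $\square$
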